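# A Short Proof of the Error Bound for Simultaneous Clustering and Estimation of Heterogeneous Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hao, Sun, Liu and Cheng (2018) fit a mixture of sparse Gaussian graphical models by a penalized ECM algorithm. They bound the error of each iterate by a *statistical error* plus a geometrically decaying *optimization error*. We prove this bound from two short lemmas. The first controls the E-step over the whole parameter ball by Chebyshev's inequality. The second reads the contraction off the first-order conditions of the two conditional maximizations. No population $Q$-function, joint concavity or localization argument is needed. The bound holds for all iterations on one event, without sample splitting, and under a mean-square form of the original separation condition. This relaxation matters, because the original almost-sure form turns out to be unsatisfiable. The explicit rate also improves in its dependence on the number of clusters.

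# 1 Introduction

Data drawn from several subpopulations call for several graphical models, and these can be estimated jointly when the labels are observed (Danaher et al., 2014). For unobserved labels, Hao, Sun, Liu and Cheng (2018), henceforth HSLC, proposed the SCAN method, a penalized form of the Expectation Conditional Maximization (ECM) algorithm of Meng and Rubin (1993). Their main result, Theorem 3.9 in the arXiv numbering, states that from a good initial value, with high probability,

$$\|\Theta^{(t)}-\Theta^*\|\le\underbrace{\frac{6\nu\varepsilon}{(1-\kappa)\gamma}}_{\text{statistical error}}+\underbrace{\kappa^t\|\Theta^{(0)}-\Theta^*\|}_{\text{optimization error}}.\tag{1.1}$$

Here $\varepsilon$ is a noise level, $\nu$ measures sparsity, $\gamma$ is a curvature, and $\kappa\le1/2$. Their proof combines gradient stability of a population $Q$-function, restricted strong concavity of the sample $Q$-function in all parameters jointly, a second concavity lemma, and a localization by contradiction. A long concentration lemma then supplies the rate.

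Our proof makes two changes. First, we compare the sample gradient at the current parameter with the *sample* gradient at the truth. Separation dominates the difference by $K^2$ fixed functions of an observation, so only $K^2$ scalar averages have to be controlled. Second, we follow the algorithm one block at a time. Testing each optimality condition against the true parameter bounds the error of that block at once, however far the update might have moved.

These changes also avoid two gaps in the original argument. It applies a deviation bound assumed for a fixed parameter at data-dependent iterates, and it treats the ECM update as a joint maximizer. In addition, we show that no Gaussian mixture satisfies the separation condition of HSLC as printed. We make no use of this fact in proving (1.1). We work under a weaker condition that does hold in high-dimensional examples.

In the literature, the contraction scheme behind (1.1) is due to Balakrishnan et al. (2017). Wang et al. (2015) and Yi and Caramanis (2015) extended it to high dimensions. The split into a sample gradient difference and a score at the truth is taken from Wu et al. (2016), who study unpenalized EM with a joint M-step. Differentiating the posterior weights along a segment is standard and appears in HSLC and in Kwon and Caramanis (2020).

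A second line of work concerns the maximization step. Our penalty inequality is that of Negahban et al. (2012). Bounding errors through first-order conditions, including for the graphical lasso, follows Loh and Wainwright (2015). Cai et al. (2021) analyze conditional updates for a tensor mixture, and they note that HSLC assume a joint maximizer. What we add is the pointwise domination in Lemma 3.4 and the direct two-block calculation in Lemma A.1. We know of no earlier simplification of the proof of (1.1).

As for notation, $\|\cdot\|$ is the Euclidean norm of all the entries of a vector, a matrix, or a tuple of these. We write $\mathbb P_nh=n^{-1}\sum_ih(x_i)$, and $\sigma_{\min},\sigma_{\max}$ for extreme eigenvalues.

Section 2 recalls the model and the algorithm, Section 3 states the results, and Section 4 discusses their scope. Appendices A and B contain the complete proof. Appendix C proves complements that the main theorem does not use.

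# 2 Methodology

## 2.1 Heterogeneous Graphical Models

Let $p,K\ge2$. A parameter is $\Theta=(\mu,\Omega)$, with blocks $\Theta_k=(\mu_k,\Omega_k)$ for $k=1,\dots,K$, where $\mu_k\in\mathbb R^p$ and $\Omega_k$ is symmetric positive definite. Let $f(\cdot\,;\Theta_k)$ be the density of $\mathcal N(\mu_k,\Omega_k^{-1})$, and put $\Sigma_k^*=(\Omega_k^*)^{-1}$. As in the analysis of HSLC, $x_1,\dots,x_n$ are independent copies of a vector $X$ with density $K^{-1}\sum_kf(\cdot\,;\Theta_k^*)$, and

$$L_{\Theta,k}(x)=\frac{f(x;\Theta_k)}{\sum_jf(x;\Theta_j)},\qquad Q_n(\Theta'|\Theta)=\sum_k\mathbb P_n\big[L_{\Theta,k}\log f(\cdot\,;\Theta'_k)\big].$$

Let $\mathcal G$ index the diagonal entries of the precision matrices. The penalty $\mathcal P$ ignores these entries and is a norm in the others, with dual norm $\mathcal P^*$. It is the sum of a penalty on $\mu$ and a penalty on $\Omega$. It is also decomposable: for a subspace $\mathcal M\ni\Theta^*$ and a compatibility constant $\nu>0$,

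$$\mathcal P(V+V')=\mathcal P(V)+\mathcal P(V'),\qquad\mathcal P(V)\le\nu\|V\|\qquad(V\in\mathcal M,\ V'\in\mathcal M^\perp).\tag{2.1}$$

The main example is the SCAN penalty, with constants $M_1,M_2,M_3>0$:

$$\mathcal P(\Theta)=M_1\sum_{k,j}|\mu_{kj}|+M_2\sum_k\sum_{i\ne j}|\omega_{kij}|+M_3\sum_{i\ne j}\Big(\sum_k\omega_{kij}^2\Big)^{1/2}.$$

Let $d$ be the size of the union of the supports of the $\mu_k^*$, and $s$ that of the off-diagonal supports of the $\Omega_k^*$. Let $\mathcal M$ consist of the arrays supported on these unions and on $\mathcal G$. By Cauchy–Schwarz, (2.1) holds with $\nu=M_1\sqrt{Kd}+(M_2\sqrt K+M_3)\sqrt s$.

## 2.2 ECM Algorithm

Given $\Theta^{(0)}$, iteration $t\ge1$ has three steps.

1. **E-step.** Form $F(\Theta')=Q_n(\Theta'|\Theta^{(t-1)})-\lambda^{(t)}\mathcal P(\Theta')$.
2. **Mean step.** Let $\mu^{(t)}$ maximize $F(\cdot\,,\Omega^{(t-1)})$.
3. **Precision step.** Let $\Omega^{(t)}$ maximize $F(\mu^{(t)},\cdot\,)$ over positive definite matrices.

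**Remark 2.1.** These are the maximizers defined in Lemmas 2.2 and 2.3 of HSLC. The statement of their Lemma 2.3 uses $\mu^{(t-1)}$ in the precision step, while its proof substitutes the latest mean. We cover both choices and call the former the *lagged* step. Their analysis holds the mixing weights at $1/K$, and so does Theorem 3.6. Proposition 3.10 adds the weight update.

# 3 Statistical Guarantee

## 3.1 Population-Based Analysis

The score of component $k$ is

$$S_{\Theta,k}(x)=\nabla_{\Theta_k}\log f(x;\Theta_k)=\Big(\Omega_k(x-\mu_k),\ \tfrac12\{\Omega_k^{-1}-(x-\mu_k)(x-\mu_k)^\top\}\Big).$$

Write $S_k^*=S_{\Theta^*,k}$ and $y_k=x-\mu_k^*$. If $\mathbb E_k$ denotes expectation under $\mathcal N(\mu_k^*,\Sigma_k^*)$, the definition of $L$ gives

$$\mathbb E[L_{\Theta^*,k}\,h]=K^{-1}\mathbb E_kh.\tag{3.1}$$

**Condition 3.1.** For all $k$, $0<\beta_1<\sigma_{\min}(\Omega_k^*)\le\sigma_{\max}(\Omega_k^*)<\beta_2$.

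This condition bounds the score from below:

$$\|S_k^*\|\ge\beta_1\|y_k\|,\qquad\|S_k^*\|\ge1/(2\beta_2).\tag{3.2}$$

For the second bound, evaluate the quadratic form of $\Sigma_k^*-y_ky_k^\top$ at a unit vector orthogonal to $y_k$.

Let $\mathcal B=\{\Theta:\|\Theta-\Theta^*\|\le\alpha\}$, where $0<\alpha<\min_k\sigma_{\min}(\Omega_k^*)$. For larger radii the ball reaches singular matrices, and the moments in the separation condition of HSLC are unbounded on it. Define

$$\beta_0=\min\Big\{\beta_1,\ \min_k\sigma_{\min}(\Omega_k^*)-\alpha\Big\},\qquad H=1+2\alpha\big\{\beta_0^{-1}+\beta_2(\beta_2+2\alpha+\beta_0^{-2})\big\}.$$

Then $2\alpha/\beta_0\le H-1$ and $\beta_1/\beta_0\le H$. Put

$$\gamma=c\min\Big\{\beta_1,\frac1{2(\beta_2+2\alpha)^2}\Big\},\qquad0<c\le\frac1{8KH^3}.\tag{3.3}$$

This is the curvature parameter of HSLC. They leave $c$ unspecified. In their proof it is a lower bound for the cluster proportions, and hence at most $1/K$.

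**Condition 3.2** (*Mean-Square Separation*). Let

$$\eta_k=\sup_{\Theta\in\mathcal B}\max_{j\ne k}L_{\Theta,k}L_{\Theta,j},\qquad Z_{jk}=(K-1)\,\eta_k\,\|S_j^*\|\,\|S_k^*\|.$$

For some $0<\tau\le\gamma/12$, we have $\mathbb EZ_{jk}^2\le\tau^2$ for all $j,k$, including $j=k$.

HSLC assume instead that, for all $\Theta\in\mathcal B$ and $j\ne k$,

$$L_{\Theta,k}(X)L_{\Theta,j}(X)\le\frac{\gamma}{24(K-1)\sqrt{\overline W}}\quad\text{almost surely}.\tag{3.4}$$

Here $\overline W$ is the supremum, along segments from $\Theta^*$ in $\mathcal B$, of the moments $\mathbb E[\|S_{\Theta,l}\|^2h]$ with $l\le K$ and $h\in\{\|\Omega_k^*y_k\|^2,\ \|\Sigma_k^*\|^2,\ \|y_ky_k^\top\|^2\}$.

Their condition implies ours directly. Since $\|S_k^*\|^2\le\|\Omega_k^*y_k\|^2+\frac14\|\Sigma_k^*\|^2+\frac14\|y_ky_k^\top\|^2$, we have

$$\mathbb E\big[\|S_j^*\|^2\|S_k^*\|^2\big]\le\tfrac32\overline W.\tag{3.5}$$

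By continuity, (3.4) extends to every $x$. It therefore gives $\mathbb EZ_{jk}^2\le\gamma^2/384$, which is Condition 3.2 with $\tau=\gamma/12$. The next result explains why we prefer the weaker condition.

**Proposition 3.3.** (i) Under Condition 3.1, inequality (3.4) fails for every $c\le1/K$.

(ii) Let $K=2$, $\mu_1^*=\mu_2^*$, $\Omega_1^*=I$ and $\Omega_2^*=2I$. For a small constant $\alpha$, fixed $c$ and all large $p$, Condition 3.2 holds with $\tau$ exponentially small in $p$.

## 3.2 Sample-Based Analysis

The E-step enters the updates only through

$$a_k(\Theta)=\mathbb P_nL_{\Theta,k},\qquad b_k(\Theta)=\mathbb P_n[L_{\Theta,k}\,y_k],\qquad g_k(\Theta)=\mathbb P_n[L_{\Theta,k}\,S_k^*].$$

Thus $g(\Theta)=\nabla Q_n(\Theta^*|\Theta)$, and the mean part of $g_k$ is $\Omega_k^*b_k$.

**Lemma 3.4** (*Sample Gradient Stability*). Assume Conditions 3.1 and 3.2, and let $\zeta\ge\tau$. With probability at least $1-\{17K^2+p/(\beta_1\zeta^2)\}/n$, for all $\Theta\in\mathcal B$ and all $k$,

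$$\|g(\Theta)-g(\Theta^*)\|\le4H\tau\|\Theta-\Theta^*\|,\qquad|Ka_k(\Theta)-1|\le\tfrac12,\qquad\|b(\Theta)\|\le2H^2\zeta.\tag{3.6}$$

By (3.1), $\mathbb Eg(\Theta^*)=0$. The following is therefore Condition 3.6 of HSLC, required only at the single point $\Theta^*$.

**Condition 3.5.** We have $\mathcal P^*(g(\Theta^*)_{\mathcal G^c})\le\varepsilon_1$ with probability at least $1-\delta_1$, and $\|g(\Theta^*)_{\mathcal G}\|\le\varepsilon_2$ with probability at least $1-\delta_2$.

## 3.3 Statistical Error versus Optimization Error

**Theorem 3.6.** Assume Conditions 3.1, 3.2 and 3.5. Put $\kappa=6\tau/\gamma$, $\varepsilon=\varepsilon_1+\varepsilon_2/\nu$ and $\zeta=\tau+\nu\varepsilon/\alpha$. Given $\delta>0$, let $n$ be large enough that

$$\varepsilon\le\frac{(1-\kappa)\gamma\alpha}{6\nu},\qquad n\ge\frac1\delta\Big(17K^2+\frac p{\beta_1\zeta^2}\Big).\tag{3.7}$$

Run the ECM algorithm from any $\Theta^{(0)}\in\mathcal B$, possibly data-dependent, with

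$$\varepsilon\le\lambda^{(t)}\le\varepsilon+\frac{\kappa\gamma}\nu\|\Theta^{(t-1)}-\Theta^*\|.\tag{3.8}$$

Then, with probability at least $1-\delta'$, where $\delta'=\delta+\delta_1+\delta_2$,

$$\|\Theta^{(t)}-\Theta^*\|\le\frac{6\nu\varepsilon}{(1-\kappa)\gamma}+\kappa^t\|\Theta^{(0)}-\Theta^*\|\qquad\text{for all }t\ge0.\tag{3.9}$$

The same holds for the lagged step when $\alpha\le8K\tau$.

**Remark 3.7.** This is the bound in Theorem 3.9 of HSLC, with probability $1-\delta'$ in place of $1-t\delta'$.

- The first requirement in (3.7) is theirs. The second replaces the unquantified large-$n$ requirement of their Lemma 3.5.
- The range (3.8) contains their stated schedule, with coefficient $\kappa^t\gamma/\nu$, and the schedule used in their proof, with coefficient $\tau/\nu$. It also contains the constant choice $\lambda^{(t)}=\varepsilon$.
- With $\tau=\gamma/12$ and $c=1/(8KH^3)$, the inequality $\alpha\le8K\tau$ holds for every radius below a constant depending only on $\beta_1,\beta_2$. So the lagged step also admits a constant radius, as their statement asks.

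**Corollary 3.8.** Use the SCAN penalty, and assume Conditions 3.1 and 3.2 and $K\le p$. There are constants $C_1,\dots,C_4$, depending only on $\alpha,\beta_1,\beta_2,M_1,M_2,M_3$, with the following property. Suppose $n\ge C_2(d+s+p)\log p/(\gamma\alpha)^2$, start in $\mathcal B$, and tune by (3.8) with

$$\varepsilon_1=C_1\sqrt{\frac{\log p}{Kn}},\qquad\varepsilon_2=C_1\sqrt{\frac{p\log p}n}.$$

Set

$$\varphi=\frac{C_3}{(1-\kappa)\gamma}\sqrt{\frac{(d+s+p)\log p}n},\qquad T=\log_{1/\kappa}\frac{\|\Theta^{(0)}-\Theta^*\|}\varphi.$$

Then, with probability at least $1-C_4/\log p$, every iterate with $t\ge T$ satisfies

$$\sum_{k=1}^K\Big(\|\mu_k^{(t)}-\mu_k^*\|+\|\Omega_k^{(t)}-\Omega_k^*\|\Big)\le2\sqrt{2K}\,\varphi.$$

**Remark 3.9.** Where we have $\sqrt{K(d+s+p)}$, Corollary 3.14 of HSLC has $\|\Omega^*\|_\infty\{\sqrt{K^5d}+\sqrt{K^3(Ks+p)}\}$, with $\|\Omega^*\|_\infty$ the largest absolute row sum. Their stopping time is given by the same formula with their larger $\varphi$. Their assumption $K^2=o(p/\log n)$ gives $K\le p$ and $p\to\infty$. Their bound on the entries of the means is not needed.

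The same proof handles three variants.

**Proposition 3.10.** The bound (3.9) remains valid in each of the following cases.

(i) *Population contraction constant.* Condition 3.2 is assumed only at level $\gamma/12$. The number $\tau\in(0,\gamma/12]$ is any constant with $\|\mathbb Eg(\Theta)\|\le\tau\|\Theta-\Theta^*\|$ on $\mathcal B$, as in Lemma 3.3 of HSLC, and $n$ is sufficiently large.

(ii) *Joint M-step.* Each $\Theta^{(t)}$ maximizes $F$ over $\mathcal B$.

(iii) *Estimated weights.* The E-step uses mixing weights that start at $1/K$ and are updated to the average posterior probabilities. Here $H$ is replaced by $45H$ in (3.3), and $1/(n\beta_2^2\nu^2\varepsilon^2)$ is added to $\delta'$. In the setting of Corollary 3.8 this term is $O(1/(p\log p))$.

# 4 Discussion

The bound (1.1) rests on a pointwise estimate for the posterior weights and on two optimality conditions. Like the original result, it is local, and it treats the maximizations as solved exactly. Condition 3.2 is still a strong separation requirement, since its supremum lies inside the expectation. It would be interesting to move the supremum outside while keeping the sample size of Corollary 3.8 and avoiding sample splitting.

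# APPENDIX

# A Proof of Theorem 3.6

Work on the event where (3.6) and both bounds of Condition 3.5 hold. It has probability at least $1-\delta'$, and the rest of the argument is deterministic.

**Lemma A.1.** Let $\Theta\in\mathcal B$ and $r=\|\Theta-\Theta^*\|$. Let $\Theta^+$ be the next iterate, computed with $\varepsilon\le\lambda\le\varepsilon+6\tau r/\nu$. Then

$$\|\Theta^+-\Theta^*\|\le\xi:=6\nu\varepsilon/\gamma+\kappa r.$$

The proof is in Section B.2. By (3.7), $\xi\le(1-\kappa)\alpha+\kappa\alpha=\alpha$. Hence every iterate stays in $\mathcal B$, and the lemma applies at every step. Summing the geometric series gives (3.9). ∎

## A.1 Proof of Corollary 3.8

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $Y$ is centered and $\mathbb E|Y|^m\le\frac12m!\,vB^{m-2}$ for all integers $m\ge2$, then $|\mathbb P_nY|\le\sqrt{2vz/n}+Bz/n$ with probability at least $1-2e^{-z}$.

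Under $\mathbb E_k$, a coordinate of $S_k^*$ is either a centered Gaussian of variance at most $\beta_2$, or half a centered product of two Gaussians of variance at most $1/\beta_1$. Its $m$-th absolute moment is thus at most $m!B^m$, with $B=B(\beta_1,\beta_2)$. By (3.1) and $L^m\le L$, each coordinate $Y$ of $L_{\Theta^*,k}S_k^*$ is centered and satisfies $\mathbb E|Y|^m\le m!B^m/K$.

Since $\gamma\le\beta_1/K$, a large $C_2$ ensures $n\ge K^2\log p$. Take $v=2B^2/K$ and $z=4\log p$. With probability at least $1-4/p$, each of the at most $2p^3$ coordinates of $g(\Theta^*)$ is bounded by $8B\sqrt{\log p/(Kn)}$. On $\mathcal G^c$ the penalty dominates $\min(M_1,M_2)$ times the $\ell_1$ norm, and $|\mathcal G|=Kp$. So Condition 3.5 holds for a suitable $C_1$.

Now $\nu\varepsilon$ is at most a constant times $\sqrt{(d+s+p)\log p/n}$, and $\zeta\ge\varepsilon_2/\alpha$. Hence (3.7) holds for large $C_2$, with $\delta=O(1/\log p)$. Theorem 3.6 gives $\|\Theta^{(t)}-\Theta^*\|\le2\varphi$ for $t\ge T$. Apply Cauchy–Schwarz to the $2K$ blocks. ∎

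# B Proof of Key Lemmas

## B.1 Proof of Lemma 3.4

**Step I: the event.** By (3.1) and $L^2\le L$, the variable $a_k(\Theta^*)$ has mean $1/K$ and variance at most $1/(Kn)$. Likewise $b(\Theta^*)$ is centered, with $\mathbb E\|b(\Theta^*)\|^2\le p/(n\beta_1)$. By Chebyshev's inequality, the three statements

$$\max_{j,k}\mathbb P_nZ_{jk}\le2\tau,\qquad\max_k|a_k(\Theta^*)-1/K|\le\frac1{4K},\qquad\|b(\Theta^*)\|\le\zeta$$

fail with probabilities at most $K^2/n$, $16K^2/n$ and $p/(n\beta_1\zeta^2)$. Assume that all three hold.

**Step II: the scores on the ball.** For $\Theta\in\mathcal B$, put $u=\mu_k-\mu_k^*$ and $D=\Omega_k-\Omega_k^*$. Then

$$S_{\Theta,k}-S_k^*=\Big(Dy_k-\Omega_ku,\ \tfrac12\{-\Omega_k^{-1}D\Sigma_k^*+uy_k^\top+y_ku^\top-uu^\top\}\Big).$$

Its norm is at most $2\alpha\|y_k\|+\alpha(\beta_2+2\alpha+\beta_0^{-2})$. By (3.2) and the definition of $H$, it follows that $\|S_{\Theta,k}\|\le H\|S_k^*\|$.

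**Step III: the weights on the ball.** Put $\Delta=\Theta-\Theta^*$. Along the segment $\Theta^*+h\Delta$, $0\le h\le1$,

$$\frac{d}{dh}L_k=\sum_{j\ne k}L_kL_j\big(\langle S_k,\Delta_k\rangle-\langle S_j,\Delta_j\rangle\big).$$

Step II therefore gives

$$|L_{\Theta,k}-L_{\Theta^*,k}|\le H\eta_k\sum_{j\ne k}\big(\|S_k^*\|\|\Delta_k\|+\|S_j^*\|\|\Delta_j\|\big).\tag{B.1}$$

Multiplying by $\|S_k^*\|$ and averaging over the sample,

$$m_k:=\mathbb P_n\big[|L_{\Theta,k}-L_{\Theta^*,k}|\,\|S_k^*\|\big]\le2H\tau\Big(\|\Delta_k\|+\frac1{K-1}\sum_{j\ne k}\|\Delta_j\|\Big).$$

By the triangle and Jensen inequalities, $\|g(\Theta)-g(\Theta^*)\|\le\|m\|\le4H\tau\|\Delta\|$. This is the first claim.

Next, (3.2), (3.3) and $(\beta_2+2\alpha)^2\ge8\alpha\beta_2$ give

$$|a_k(\Theta)-a_k(\Theta^*)|\le2\beta_2m_k\le8H\alpha\beta_2\tau\le Hc/24\le1/(4K),$$

which proves the second claim. Finally, since $\Omega_k^*b_k$ is part of $g_k$,

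$$\|b(\Theta)\|\le\zeta+4H\tau\alpha/\beta_1\le\zeta+2H(H-1)\zeta\le2H^2\zeta.\qquad∎$$

## B.2 Proof of Lemma A.1

Write $a_k,b,g$ for their values at $\Theta$, and put

$$R=12H^2(\nu\varepsilon+\tau r)=2H^2\gamma\xi.$$

By (3.7), $\xi\le\alpha$ and $\zeta\le\gamma/6$.

**Step I: the penalty.** For any $\Delta$, Condition 3.5, (3.6), (2.1) and $\lambda\ge\varepsilon_1$ give

$$\begin{aligned}\langle g,\Delta\rangle-\lambda\{\mathcal P(\Theta^*+\Delta)-\mathcal P(\Theta^*)\}&\le\varepsilon_1\mathcal P(\Delta)+(\varepsilon_2+4H\tau r)\|\Delta\|+\lambda\{\mathcal P(\Delta_{\mathcal M})-\mathcal P(\Delta_{\mathcal M^\perp})\}\\&\le\rho\|\Delta\|,\end{aligned}\tag{B.2}$$

where $\rho=\nu\varepsilon+\nu\lambda+4H\tau r\le10H(\nu\varepsilon+\tau r)$. Since $r\zeta\le\nu\varepsilon+\tau r$, we have $\rho+r\|b\|\le R$.

If $z^+$ maximizes $Q-\lambda\mathcal P$ on a convex set containing $z^*$, and $Q$ is differentiable, then moving from $z^+$ toward $z^*$ shows that

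$$0\le\langle\nabla Q(z^+),z^+-z^*\rangle-\lambda\{\mathcal P(z^+)-\mathcal P(z^*)\}.\tag{B.3}$$

We apply this to each block. Because $\mathcal P$ is additive over the two blocks, the penalty difference does not depend on the block held fixed.

**Step II: the means.** Let $u=\mu^+-\mu^*$. The gradient of $Q_n$ in $\mu_k$ at $(\mu^+,\Omega)$ is

$$\Omega_k^*b_k+(\Omega_k-\Omega_k^*)b_k-a_k\Omega_ku_k.$$

The first term is the mean part of $g_k$, and $\Omega_k\succeq\beta_0I$. So (B.3) and (B.2), with $\Delta=(u,0)$, give

$$\beta_0\sum_ka_k\|u_k\|^2\le(\rho+r\|b\|)\|u\|\le R\|u\|.\tag{B.4}$$

Since $a_k\ge1/(2K)$ and $\gamma\le c\beta_1\le cH\beta_0$,

$$\|u\|\le2KR/\beta_0\le4KH^3c\,\xi\le\xi/2.$$

**Step III: the precision matrices.** Let $D=\Omega^+-\Omega^*$, and let $\mu^*+v$ be the mean used in this step. The gradient of $Q_n$ in $\Omega_k$ at $(\mu^*+v,\Omega^+)$ is the matrix part of $g_k$ plus

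$$-\tfrac12a_k\Sigma_k^*D_k(\Omega_k^+)^{-1}+\tfrac12\big(v_kb_k^\top+b_kv_k^\top-a_kv_kv_k^\top\big).$$

Moreover,

$$\big\langle\Sigma_k^*D_k(\Omega_k^+)^{-1},D_k\big\rangle=\big\|(\Sigma_k^*)^{1/2}D_k(\Omega_k^+)^{-1/2}\big\|^2\ge\frac{\|D_k\|^2}{\beta_2(\beta_2+\|D\|)}.$$

So (B.3) and (B.2), with $\Delta=(0,D)$, give

$$\frac{\|D\|}{4K\beta_2(\beta_2+\|D\|)}\le\rho+\|v\|\|b\|+\tfrac12\sum_ka_k\|v_k\|^2\le\tfrac32HR.\tag{B.5}$$

To check the last inequality when $v=u$, bound the three terms by $R$, by $H^2\zeta\xi\le R/12$, and, using (B.4), by $R\alpha/(4\beta_0)\le HR/8$. For the lagged step, $\|v\|\le r\le8K\tau$. The first two terms then total at most $R$, and the third is at most $3r^2/(4K)\le6\tau r\le R/2$.

By (B.5) and (3.3),

$$\frac{\|D\|}{\beta_2(\beta_2+\|D\|)}\le12KH^3\gamma\xi\le\frac{3\xi/4}{(\beta_2+2\alpha)^2}\le\frac{3\xi/4}{\beta_2(\beta_2+3\xi/4)}.$$

The function $z\mapsto z/(\beta_2+z)$ is increasing, so $\|D\|\le3\xi/4$. Therefore $\|\Theta^+-\Theta^*\|^2\le(\frac14+\frac9{16})\xi^2\le\xi^2$. ∎

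# C Proof of Complementary Results

## C.1 Proof of Proposition 3.3

(i) Write $f_k=f(\cdot\,;\Theta_k^*)$. The sets $\{f_k>\max_{j\ne k}f_j\}$ are open and disjoint. None is all of $\mathbb R^p$, since every $f_j$ integrates to one. By connectedness they do not cover $\mathbb R^p$. At an uncovered point the two largest posterior probabilities are equal, so their product is at least $1/K^2$.

On the other hand, (3.2) and (3.5) give $\overline W\ge1/(24\beta_2^4)$, while $\gamma\le1/(2K\beta_2^2)$. The right side of (3.4) is thus at most $5/\{48K(K-1)\}<1/K^2$. So (3.4) fails at $\Theta^*$ on a nonempty open set, which has positive probability.

(ii) Here $\log(f_1/f_2)=\frac12(\|y_1\|^2-p\log2)$. Outside an event of exponentially small probability, $\|y_1\|^2/p$ is within $0.05$ of $1$ or of $1/2$. In that case $|\log(f_1/f_2)|\ge0.07p$ and $\|S_k^*\|=O(p)$. By Step II of Section B.1, moving the parameter within $\mathcal B$ changes the log-ratio by $O(H\alpha p)$. For small $\alpha$ we get $\eta_k\le e^{-0.05p}$.

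On the exceptional event, use $\eta_k\le1$ and Cauchy–Schwarz. The moments of the scores are polynomial in $p$, so $\mathbb EZ_{jk}^2$ is exponentially small. ∎

## C.2 Proof of Proposition 3.10

(i) The Jacobian of $\Theta\mapsto L_{\Theta,k}S_k^*$ is continuous on the compact set $\mathcal B$ and dominated by a polynomial in $x$. By the uniform law of large numbers, $g-\mathbb Eg$ is $\tau$-Lipschitz on $\mathcal B$ with probability tending to one. This gives the first bound in (3.6), and the third follows from it as before. The second comes from Lemma 3.4 at level $\gamma/12$. The proof of the theorem uses Condition 3.2 only through (3.6).

(ii) Both $(\mu^*,\Omega^+)$ and $(\mu^+,\Omega^*)$ lie in $\mathcal B$, so (B.3) holds for each block. Put $r^+=\|\Theta^+-\Theta^*\|$. Section B.2 applies with $\Omega^+$ in the mean step and $\max(r,r^+)$ in place of $r$. Thus either $r^+\le6\nu\varepsilon/\gamma+\kappa r$, or $r^+\le6\nu\varepsilon/\{(1-\kappa)\gamma\}$. Either inequality continues the induction for (3.9).

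Some restriction on the joint maximizer is necessary. For the SCAN penalty, translate the data and all means by $N$ along a coordinate in the support. The conditions are unchanged. On any ball of fixed radius about the truth, $F\le-\lambda M_1KN+O(1)$. At $\mu_k=0$, $\Omega_k=N^{-2}I$, we have $F\ge-p\log N-O(1)$. So for large $N$ the unrestricted joint maximizer lies outside that ball.

(iii) Append the coordinate $w_k=\beta_2(K\pi_k-1)$ to $\Theta_k$, and restrict the enlarged ball by $|K\pi_k-1|\le1/2$. Each posterior probability is then at most three times its equal-weight value, so products of two are at most $9\eta_k$. The score of $\pi_kf(\cdot\,;\Theta_k)$ gains the coordinate $1/(\beta_2K\pi_k)\le4\|S_k^*\|$. Hence (B.1), and with it all of Appendix B, holds with $45H$ in place of $H$.

The new weights are $\pi_k^+=a_k$, and they satisfy the restriction by (3.6). By Chebyshev's inequality, $\sum_k(a_k(\Theta^*)-1/K)^2\le(\beta_2\nu\varepsilon)^2$ except with probability $1/(n\beta_2^2\nu^2\varepsilon^2)$. On this event,

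$$\|w^+\|\le K\beta_2^2(\nu\varepsilon+2\|m\|)\le K\beta_2^2R\le\xi/8.$$

Since $\frac14+\frac9{16}+\frac1{64}<1$, Lemma A.1 holds for the enlarged parameter. As $w^{(0)}=0$, (3.9) follows. ∎
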